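# Sharp Sector Thresholds, Window Lengths and Prediction Gains for Impulse Response/Equilibrium Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An impulse response/equilibrium model adds a linear convolution, here of finite order, to a nonlinear function of an integrator state. Vincent and Wakin bounded its prediction error by the fit to past measurements, assuming no pole at one and a measured nonlinearity within an unspecified small slope deviation $\gamma$ of a full column rank matrix $B$. Under the same conditions on the linear part, and for Lipschitz nonlinearities, we prove a global bound for every input and every $\gamma<\sigma_{\min}(B)$, once the past window reaches an explicit length. For one measured output and a scalar integrator, we find the exact threshold on $\gamma$ for each window. If the poles $\lambda_i$ also lie in $[0,1)$, the shortest window for a fixed slope ratio is asymptotic to $\sum_i(1+\lambda_i)/(1-\lambda_i)$ as this sum grows relative to its largest term. Finally, for a stable observable linear part and an integrator that can be driven arbitrarily, we characterize all nonlinearities that admit a finite gain and obtain the exact asymptotics of the best gain.

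## I. Introduction

The subject of this paper is the accuracy of predictions formed from a finite window of measurements. A predictive controller fits a model to recent data and then extrapolates it, often to outputs for which there is no sensor. This is justified when a good fit in the past forces a small error in the future. We ask for which nonlinearities this happens, how much data it takes, and how large the gain from fit to prediction is.

We work with the impulse response/equilibrium model (IREM) of Vincent and Wakin [1],

$$
y_k=\sum_{\ell\le k}g_{k-\ell}u_\ell+\phi(x_k),\qquad x_k=x_{k-1}+f(u_k). \tag{1}
$$

Here $u_k\in\mathbb R^m$ is the input, $y_k\in\mathbb R^q$ is the output, and $x_k\in\mathbb R^s$ is the equilibrium state. The impulse response $g_k$ has finite order, and $g$, $\phi$ and $f$ are known. Only some entries of $y_k$ are measured.

In a battery, $x_k$ is the state of charge and the measured part of $\phi$ is the open-circuit voltage. This curve can be far from linear. In the example of [2], its largest and smallest slopes differ by a factor of about twelve.

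The main result of [1], Theorem 4 there, offers two sufficient conditions for a prediction bound. The first requires the measured nonlinearity to lie in a sector of width $\gamma<\gamma_0$ about a matrix $B$, where $\gamma_0$ comes from a continuity argument. The second is local and requires a band-limited Jacobian along the trajectory. We improve this result in three ways, keeping its observability condition on the linear part and its exclusion of a pole at one.

- **No smallness assumption (Theorem 2).** For Lipschitz $\phi$, a global bound holds for all $\gamma<\sigma_{\min}(B)$ and all inputs, with an explicit window. For stable poles, any bi-Lipschitz measured nonlinearity is allowed.
- **Sharp threshold and window (Theorem 3).** For one measured output and $s=1$, the best $\gamma_0$ is the value of a linear program. If the poles also lie in $[0,1)$, our window has the optimal leading term.
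- **Exact asymptotic gain (Theorem 4).** For a stable observable linear part and surjective $f$, a finite gain exists for some window exactly when an explicit constant $\Lambda$ of $\phi$ is finite. With $p$ past and $p_f$ future samples, the best gain is then $(\Lambda+o(1))\sqrt{p_f/p}$ as $p\to\infty$.

To our knowledge, [1] contains the only earlier bounds of this form for (1). Stability results for moving horizon estimation, such as [3], take a detectability property as a hypothesis. The battery observers of [2] and [4] allow nonlinear voltage curves, but they are state-space designs with asymptotic convergence guarantees and do not address the shortest window.

Several ideas in the proofs have earlier sources. Removing an unknown state with an annihilating filter is the parity space method [5]. A filter with nonnegative coefficients exists only if there is no positive real pole [6], which excludes relaxation dynamics, so we construct filters that are nearly nonnegative. The construction uses projections onto past and future subspaces, as in finite prediction theory [7], and a Blaschke product estimate in the spirit of [8]. Our leading term is about twice the sum of the time constants. This factor of two also appears in the interval $[\theta^2,1]$ for approximation by incomplete polynomials [9], which corresponds to one particular family of exponents.

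## II. Notation

The Euclidean norm and its induced norm are written $\|\cdot\|$. For a matrix $M$, $M^+$ is the pseudo-inverse and $\sigma_{\min}(M)=\min_{\|x\|=1}\|Mx\|$. A tilde selects the measured rows, as in $\widetilde g_k$ and $\widetilde\phi$. Logarithms are natural.

A real square-summable sequence $(F_k)_{k\in\mathbb Z}$ is identified with $F(z)=\sum_kF_kz^k$ on the unit circle. Its $\ell^2$ and $\ell^1$ norms are $\|F\|$ and $\|F\|_1$, and $F^*(z)=F(1/z)$. Multiplication by $F^*$ is the adjoint of multiplication by a bounded $F$. The spaces of sequences supported on $k\ge j$ and on $k\le j$ are $H_{\ge j}$ and $H_{\le j}$. The projection of $F$ onto $H_{\ge j}$ is $[F]_{\ge j}$.

## III. Linear Case

We begin with the free responses of the linear part, since these are what can conceal an error in the equilibrium state. The past window is $-p<k\le0$ and the future window is $1\le k\le p_f$. As in [1, Theorem 1], the inputs preceding the past window are replaced by an equivalent input $U^{\rm e}\in\mathbb R^{mr}$, where $r$ is at least the order of $g$. It acts on the measured past and on the full future through the block matrices

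$$
T=[\widetilde g_{j+l}]_{0\le j<p,\ 1\le l\le r},\qquad T_{\rm f}=[g_{p+j+l}]_{0\le j<p_f,\ 1\le l\le r}. \tag{2}
$$

These are $\widetilde T_1^{p,r}$ and $T_{p+1}^{p_f,r}$ of [1], with rows in chronological order. Put $\Pi=TT^+$ and $\sigma=\|T_{\rm f}T^+\|$.

We assume that $(\widetilde g_k)_{k\ge1}$ is not the zero sequence. Let $\chi$ be the monic real polynomial of least degree $n$ such that $\sum_j\chi_j\widetilde g_{k+j}=0$ for all $k\ge1$. Its roots $\lambda_1,\dots,\lambda_n$ are called the *poles*. Apart from zeros and multiplicities, they are the eigenvalues that appear in [1, Theorem 4]. The degree $n$ is at most the order of $g$.

**Lemma 1.** *Let $h=(h_0,\dots,h_{p-1})\in\operatorname{Range}T$. Then $\sum_jQ_jh_j=0$ for every real polynomial $Q$ of degree less than $p$ that is divisible by $\chi$. With one measured output, these equations characterize $\operatorname{Range}T$.*

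*Proof.* The first statement follows from the definition of $\chi$. For the second, the multiples of $\chi$ form a space of dimension $\max(p-n,0)$. It therefore suffices to show that the first $\min(p,n)$ rows of $T$ are independent.

A dependence would give a nonzero polynomial $c$ of degree less than $n$ with $\sum_jc_j\widetilde g_{j+l}=0$ for $l=1,\dots,n$. As a sequence in $l$, this sum obeys the recurrence $\chi$, so it vanishes for all $l\ge1$. This contradicts the minimality of $n$. ∎

The quantity that governs the nonlinear problem is the value of the linear program

$$
\varepsilon_p=\max\{Q(1):\ \deg Q<p,\ \chi\mid Q,\ \|Q\|_1\le1\}. \tag{3}
$$

It is nondecreasing in $p$, and $\varepsilon_{n+1}=|\chi(1)|/\|\chi\|_1$. With one measured output, Lemma 1 and linear programming duality give

$$
\varepsilon_p=\min_{h\in\operatorname{Range}T}\ \max_j|1-h_j|. \tag{4}
$$

Thus $\varepsilon_p$ measures how well a free response can imitate a constant.

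Suppose that no pole equals one, and define

$$
\omega_i=\frac{1+\lambda_i}{1-\lambda_i},\quad \tau_i=\max(1,|\omega_i|),\quad \tau=\sum_i\tau_i,\quad \tau_*=\max_i\tau_i,\quad V=\sum_i\tau_i^2 .
$$

For a pole $e^{-1/t}$ with a long time constant $t$, we have $\tau_i\approx2t$. For $0<\zeta\le1$, define the window length

$$
W(\zeta)=\tau+\sqrt{2V\eta}+\tau_*(\eta+2),\qquad \eta=\log\frac{8\tau}{\tau_*\zeta^2}. \tag{5}
$$

When all poles lie in the open unit disk, $\overline W(\zeta)$ and $\bar\tau_*$ denote the same quantities computed from $|\lambda_i|$ in place of $\lambda_i$. The two versions agree for poles in $[0,1)$.

**Theorem 1.** *Suppose that no pole equals one.*

*(a) If $0<\zeta\le1$ and $p\ge W(\zeta)$, then $\varepsilon_p\ge(1-\zeta)/(1+\zeta)$.*

*(b) Suppose also that all $|\lambda_i|\le1$, and let $\tau_0=\sum_i\operatorname{Re}\omega_i$. If $p\le\tau_0+1$, then*

$$
\varepsilon_p\le\exp\left(-\frac{(\tau_0+1-p)^2}{2V}\right).
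$$

The proof is in Section V. Part (a) allows complex, repeated and unstable poles. For poles in $[0,1)$ we have $\tau_0=\tau$. Since $V\le\tau\tau_*$, the two parts then show that $\varepsilon_p$ passes from near zero to near one at $p\approx\tau$ when $\tau/\tau_*$ is large.

## IV. Nonlinear Case

We now return to (1). Take any estimates $\widehat U^{\rm e}$ and $\widehat x_0$, and put $\theta=\widehat U^{\rm e}-U^{\rm e}$ and $w=\widehat x_0-x_0$. The true and estimated equilibrium states have the same increments, so they differ by $w$ at all times. The error in the measured past outputs and the error in all future outputs are therefore

$$
Z_{\rm p}=T\theta+\Delta_{\rm p}(w),\qquad Z_{\rm f}=T_{\rm f}\theta+\Delta_{\rm f}(w). \tag{6}
$$

Here $\Delta_{\rm p}(w)$ stacks $\widetilde\phi(x_k+w)-\widetilde\phi(x_k)$ over the past window, and $\Delta_{\rm f}(w)$ stacks $\phi(x_k+w)-\phi(x_k)$ over the future window. For a given input and true state, let

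$$
\alpha=\inf_{w\ne0}\frac{\|(I-\Pi)\Delta_{\rm p}(w)\|}{\|w\|},\quad
L_1=\sup_{w\ne0}\frac{\|\Delta_{\rm p}(w)\|}{\|w\|},\quad
L_2=\sup_{w\ne0}\frac{\|\Delta_{\rm f}(w)\|}{\|w\|}.
$$

We consider three classes of nonlinearity. The first is the sector class of [1].

**Definition 1.** The map $\widetilde\phi$ is *sector bounded with $\gamma$-approximation $B$* if $\|\widetilde\phi(x+w)-\widetilde\phi(x)-Bw\|\le\gamma\|w\|$ for all $x$ and $w$.

**Definition 2.** Let $a>0$ and $\kappa\ge1$. The map $\widetilde\phi$ is *$(a,\kappa)$-monotone* if for each $w\ne0$ there are $b\ge a\|w\|$ and a unit vector $v$ such that

$$
b\le v^T\big(\widetilde\phi(x+w)-\widetilde\phi(x)\big)\le\kappa b\quad\text{for all }x .
$$

It is *$(a,\kappa)$-injective* if the same holds with $\|\widetilde\phi(x+w)-\widetilde\phi(x)\|$ as the middle term.

Every bi-Lipschitz map with constants $a$ and $\kappa a$ is $(a,\kappa)$-injective. The main result is as follows.

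**Theorem 2.** *Suppose that $\phi$ is Lipschitz, that no pole equals one, and that $\operatorname{Null}T\subseteq\operatorname{Null}T_{\rm f}$. If $\alpha>0$, then all estimates satisfy*

$$
\|Z_{\rm f}\|\le\sqrt{\sigma^2+\Big(\frac{\sigma L_1+L_2}{\alpha}\Big)^2}\ \|Z_{\rm p}\|. \tag{7}
$$

*The following bounds on $\alpha$ hold for every input and every true state.*

*(a) If $\widetilde\phi$ is sector bounded with $\gamma$-approximation $B$, then $\alpha\ge\varepsilon_p\,\sigma_{\min}(B)-\gamma$.*

*(b) If $\widetilde\phi$ is $(a,\kappa)$-monotone, $0<\zeta<1/\kappa$ and $p\ge W(\zeta)$, then*

$$
\alpha\ge a\,\frac{1-\kappa\zeta}{1+\zeta}\sqrt{p-W(\zeta)+\tau_*}. \tag{8}
$$

*This applies to every sector bounded $\widetilde\phi$ with $\gamma<\sigma_{\min}(B)$, with $a=\sigma_{\min}(B)-\gamma$ and $\kappa=(\sigma_{\min}(B)+\gamma)/a$.*

*(c) If all poles lie in the open unit disk, $\widetilde\phi$ is $(a,\kappa)$-injective, $0<\zeta<1/\kappa$ and $p\ge\overline W(\zeta)$, then (8) holds with $\overline W,\bar\tau_*$ in place of $W,\tau_*$.*

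The gain in [1, Theorem 4] is $\sigma+(\sigma L_1+L_2)/\alpha$. The constants there come from factorizations $\Delta(w)=\Psi(w)w$, so its $\alpha$ is no larger than ours and its $L_1,L_2$ are no smaller. Hence (7) is at least as strong. Since $\varepsilon_p>0$ for $p>n$, part (a) contains the first case of that theorem, with an explicit $\gamma_0$. The range of $\gamma$ in part (b) cannot be enlarged, because at $\gamma=\sigma_{\min}(B)$ the sector contains a linear map with a nontrivial kernel.

For stable poles, part (c) removes the need for band-limited trajectories. It also has a local form, because its proof uses the hypothesis only at the points $x_k$ and the offset $w$ in question. Suppose that the Jacobian $J$ of $\widetilde\phi$ is $K$-Lipschitz, and that $\sigma_{\min}(J(x_k))\ge a_1>0$ and $\|J(x_k)\|\le a_2$ along the trajectory. The Taylor remainder is at most $K\|w\|^2/2$. Thus (7) and part (c) hold for offsets $\|w\|\le a_1/K$, with $a=a_1/2$ and $\kappa=1+2a_2/a_1$.

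The second case of [1, Theorem 4] does need a longer window than the $p>n$ stated there. Take $\widetilde g_k=2^{-k}$, $p=2$, $\widetilde\phi(x)=x^2/2$ and $x_k=1+k^2$. The Jacobian sequence $1+k^2$ never vanishes and is band-limited in the sense of [1], with any bandwidth. However, $\operatorname{Range}T$ is spanned by $(2,1)$, and $\|(I-\Pi)\Delta_{\rm p}(w)\|=w^2/(2\sqrt5)$. So $\alpha=0$, even if $w$ is restricted to be small.

The next theorem shows in what sense the threshold and the window are optimal.

**Theorem 3.** *Suppose that there is one measured output, $s=1$, $f\not\equiv0$, and no pole equals one.*

*(a) Let $B\ne0$. Then $\alpha>0$ for all inputs and all sector bounded $\widetilde\phi$ with $\gamma$-approximation $B$ if and only if $\gamma<\varepsilon_p|B|$. If $\gamma\ge\varepsilon_p|B|$, there are a constant input and such a $\widetilde\phi$, with Lipschitz derivative, for which every sufficiently small $w$ gives $Z_{\rm p}=0$ for some $\theta$.*

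*(b) For $a>0$ and $\kappa>1$, let $p^\star(\kappa)$ be the shortest window for which $\alpha>0$ for all inputs and all $\widetilde\phi$ with difference quotients in $[a,\kappa a]$. Then $p^\star(\kappa)\le\lceil W(1/(2\kappa))\rceil$. If all poles lie in $[0,1)$, then also*

$$
p^\star(\kappa)>\tau+1-\sqrt{2V\log\frac{\kappa+1}{\kappa-1}}. \tag{9}
$$

*For such poles, $p^\star(\kappa)/\tau\to1$ as $\tau/\tau_*\to\infty$ with $\kappa$ fixed. If moreover $\kappa\ge2$ and the largest pole is at least $1/2$, then $p^\star(\kappa)$ is within absolute constant factors of $\tau+\tau_*\log\kappa$.*

If the equilibrium state is one of the predicted outputs, then $Z_{\rm f}\neq0$ in the failure described in (a). In that case no finite gain exists, even locally.

The threshold can be very small for short windows. For poles in $[0,1)$ we have $\varepsilon_{n+1}=\prod_i\tau_i^{-1}$. With poles $0.9$, $0.99$ and $0.999$, the best $\gamma_0$ at $p=n+1$ is therefore about $1.3\times10^{-7}|B|$.

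Our last result makes no regularity assumption on $\phi$. Let $G_p\in[0,\infty]$ be the smallest constant such that $\|Z_{\rm f}\|\le G_p\|Z_{\rm p}\|$ for all inputs, true states and estimates. Let $\Lambda\in[0,\infty]$ be the smallest constant such that

$$
\|\phi(x'+w)-\phi(x')\|\le\Lambda\,\|\widetilde\phi(x+w)-\widetilde\phi(x)\|\quad\text{for all }x,x',w. \tag{10}
$$

In each case the value $\infty$ means that no finite constant works.

**Theorem 4.** *Suppose that $g$ has a minimal realization $g_k=CA^{k-1}B_0$, $k\ge1$, in which $A$ has spectral radius less than one and $(A,\widetilde C)$ is observable. Suppose that $f$ maps onto $\mathbb R^s$, and let $\phi$ be any function. Then $G_p\ge\Lambda\sqrt{p_f/p}$ for every $p$. If $\Lambda<\infty$, then for fixed $p_f$,*

$$
G_p=\Big(\Lambda+O\Big(\frac{\log p}{p}\Big)\Big)\sqrt{\frac{p_f}{p}}\qquad(p\to\infty). \tag{11}
$$

*In particular, $G_p$ is finite for some $p$ if and only if $\Lambda<\infty$.*

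The leading term does not depend on the linear part. If $\phi$ is Lipschitz and includes $x$ among its entries, then $\Lambda<\infty$ holds exactly when $\widetilde\phi$ is bi-Lipschitz.

## V. Proofs of Theorems 1–4

The main step is to find a short multiple of $\chi$ whose coefficients are close to a probability distribution. We first fix some quantities, which depend only on $\zeta\in(0,1]$ and the numbers $\tau_i\ge1$. Let

$$
\mu_i=\frac{\tau_i-1}{\tau_i+1},\qquad D_i(z)=\frac{1-\mu_iz}{1-\mu_i}=\frac{(1+z)+\tau_i(1-z)}2,\qquad D=\prod_iD_i .
$$

The function $1/D_i$ is the probability generating function of a geometric random variable $\Gamma_i$ on $\{0,1,\dots\}$. Taking these variables independent, $1/D$ is the generating function of $\Gamma=\sum_i\Gamma_i$.

With $\eta$ as in (5), put $\beta=e^{-\eta}=\tau_*\zeta^2/(8\tau)$. Then $\eta>2$ and $\beta\le\zeta/8$. Let $N$ be the least integer such that

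$$
2N+n+2\ge\tau+\sqrt{2V\eta}+\tau_*\eta,
$$

and put $p_0=2N+n+1$. Then $N\ge1$ and $p_0<\tau+1+\sqrt{2V\eta}+\tau_*\eta$. Using $1\le\tau_*\le\tau$, $V\le\tau^2$ and $2+\sqrt{2\eta}+\eta\le3\eta\le e^\eta$, we obtain

$$
p_0+\tau_*\le W(\zeta),\qquad p_0\le\tau/\beta. \tag{12}
$$

The first lemma is a Chernoff bound of Bernstein type.

**Lemma 2.** *There is $R>1$ such that $R\mu_i<1$ for all $i$, $D(1/R)\le1/D(R)$, and $R^{-N-1}/D(R)\le\beta$. In particular, $\Pr(\Gamma>N)\le\beta$.*

*Proof.* Let $t=\sqrt{2\eta/V}$, $u=t/(1+\tau_*t)$ and $R=e^{2u}$. Since $u<1/\tau_*$,

$$
D_i(R)=e^u(\cosh u-\tau_i\sinh u)\ge e^u(1-\tau_iu)>0 .
$$

Hence $R\mu_i<1$. Also $D_i(R)D_i(1/R)=\cosh^2u-\tau_i^2\sinh^2u\le1$.

The inequality $-\log(1-c)\le c+c^2/(2(1-c))$, valid for $0\le c<1$, gives

$$
\log\frac{R^{-N-1}}{D(R)}\le-u(2N+n+2-\tau)+\frac{Vu^2}{2(1-\tau_*u)}
\le\frac{-(2\eta+\tau_*t\eta)+\eta}{1+\tau_*t}=-\eta .
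$$

The last claim is Markov's inequality, because $\mathbb E R^\Gamma=1/D(R)$. ∎

The next lemma shows that an all-pass filter releases almost all of its stored energy within $p_0$ steps.

**Lemma 3.** *Let $\xi_1,\dots,\xi_n$ be closed under conjugation, with $|\xi_i|=\mu_i$, and let $\mathcal B(z)=\prod_i(z-\xi_i)/(1-\bar\xi_iz)$. Then $\|[\mathcal BF]_{\ge p_0}\|\le\beta^2\|F\|$ for all $F\in H_{\le-1}$.*

*Proof.* Take $R$ from Lemma 2. On $|z|=R$,

$$
\left|\frac{z-\xi_i}{1-\bar\xi_iz}\right|^2=1+\frac{(R^2-1)(1-\mu_i^2)}{|1-\bar\xi_iz|^2}\le\left(\frac{R-\mu_i}{1-\mu_iR}\right)^2 .
$$

Thus $|\mathcal B|\le R^nD(1/R)/D(R)\le R^n/D(R)^2$ on that circle. The root mean square of $F$ there is at most $R^{-1}\|F\|$. Parseval's identity on the circle now gives

$$
\|[\mathcal BF]_{\ge p_0}\|\le R^{-p_0}\,\frac{R^n}{D(R)^2}\,R^{-1}\|F\|=\left(\frac{R^{-N-1}}{D(R)}\right)^2\|F\|\le\beta^2\|F\|. \qquad ∎
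$$

We now construct a two-sided infinite multiple of $\chi$ that is exactly a probability distribution. The definition of $\tau_i$ is chosen to make this possible.

**Lemma 4.** *On the unit circle, $|\chi/\chi(1)|\le|D|$. The coefficients of*

$$
P=\frac{\chi}{\chi(1)DD^*}
$$

*form a probability distribution on $\mathbb Z$, with mass at most $\beta$ outside $[-N,N+n]$.*

*Proof.* Put $t_i=(1+\omega_i/\tau_i)/2$. Comparing coefficients shows that

$$
\frac{z-\lambda_i}{1-\lambda_i}=t_i\,zD_i^*+(1-t_i)D_i .
$$

For a real pole, $t_i\in[0,1]$. The two poles of a conjugate pair share the same $D_i$, and the product of their factors is

$$
|t_i|^2(zD_i^*)^2+\tfrac12\big(1-|\omega_i|^2/\tau_i^2\big)(zD_i^*)D_i+|1-t_i|^2D_i^2 .
$$

These three weights are nonnegative and sum to one. It follows that $\chi/\chi(1)$ is a convex combination of products

$$
\prod_{i\in\mathcal I}zD_i^*\prod_{i\notin\mathcal I}D_i,\qquad \mathcal I\subseteq\{1,\dots,n\}.
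$$

Each product has modulus $|D|$ on the circle, which proves the first claim.

After division by $DD^*$, such a product becomes the generating function of $\sum_{i\in\mathcal I}(1+\Gamma_i)-\sum_{i\notin\mathcal I}\Gamma_i$. This variable lies in $[-\Gamma,\Gamma+n]$, so Lemma 2 gives the second claim. ∎

Truncating $P$ would destroy its divisibility by $\chi$. We use an orthogonal projection instead.

**Lemma 5.** *There are a real polynomial $Q$ with $\chi\mid Q$ and $\deg Q<p_0$, and a probability distribution $P'$ on $\mathbb Z$, such that $\|Q-P'\|_1\le\zeta$.*

*Proof.* Let $F_0=1/D^*$, and consider the closed subspaces

$$
E_1=H_{\le-N-1},\qquad E_2=(D/D^*)H_{\ge N+1}.
$$

We first show that $F_0$ is nearly orthogonal to both. Since $|D/D^*|=1$ on the circle, its projection onto either subspace has norm $\varrho=\|[1/D]_{\ge N+1}\|$. A geometric variable satisfies $\Pr(\Gamma_i=k)\le(1-\mu_i)\Pr(\Gamma_i\ge k)$ for every integer $k$. Apply this to an index with $\tau_i=\tau_*$, conditioning on the other variables. This gives $\Pr(\Gamma=k)\le(2/\tau_*)\Pr(\Gamma\ge k)$, and hence

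$$
\varrho^2=\sum_{k>N}\Pr(\Gamma=k)^2\le\frac{2\beta^2}{\tau_*}. \tag{13}
$$

Next, the two subspaces are nearly orthogonal to each other. We have $D^*/D=z^{-n}\mathcal B$, where $\mathcal B$ is as in Lemma 3 with $\xi_i=\mu_i$. For $F_1\in E_1$ and $F_2=(D/D^*)G\in E_2$, that lemma gives

$$
|\langle F_1,F_2\rangle|=|\langle\mathcal Bz^NF_1,\ z^{N+n}G\rangle|\le\beta^2\|F_1\|\,\|F_2\| .
$$

Therefore $\|F_1+F_2\|^2\ge(1-\beta^2)(\|F_1\|^2+\|F_2\|^2)$, and $E_1+E_2$ is closed. Let $F_1+F_2$ now be the orthogonal projection of $F_0$ onto this sum. Then

$$
\|F_1+F_2\|^2=\langle F_0,F_1+F_2\rangle\le\varrho(\|F_1\|+\|F_2\|),
$$

so that

$$
\|F_1+F_2\|^2\le\frac{2\varrho^2}{1-\beta^2}. \tag{14}
$$

Define $S$ by $DS=F_0-F_1-F_2$. Orthogonality to $E_1$ says that $DS\in H_{\ge-N}$. Orthogonality to $E_2$ says that $D^*S\in H_{\le N}$. Since $1/D$ has a summable expansion in nonnegative powers, $S$ lies in both $H_{\ge-N}$ and $H_{\le N}$. Hence

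$$
Q=z^NS\chi/\chi(1)
$$

is a polynomial multiple of $\chi$ of degree less than $p_0$.

Put $P'=z^NP$. Then $P'-Q=z^N(F_1+F_2)\chi/(\chi(1)D)$. By Lemma 4 and (12)–(14),

$$
p_0\|P'-Q\|^2\le\frac\tau\beta\cdot\frac{4\beta^2}{\tau_*(1-\beta^2)}=\frac{\zeta^2}{2(1-\beta^2)}\le\Big(\frac{3\zeta}4\Big)^2 .
$$

By Cauchy–Schwarz, the indices $0,\dots,p_0-1$ contribute at most $3\zeta/4$ to $\|Q-P'\|_1$. By Lemma 4, the other indices contribute at most $\beta\le\zeta/8$. ∎

*Proof of Theorem 1.* The polynomial in Lemma 5 has $Q(1)\ge1-\zeta$ and $\|Q\|_1\le1+\zeta$. Together with (12), this proves (a).

For (b), let $Q$ be feasible in (3), and let $R=e^t$ with $t>0$. On $|z|=R$ we have $|Q|\le R^{p-1}$, and each factor $R(z-\lambda_i)/(R^2-\bar\lambda_iz)$ has modulus one. Divide $Q$ by these factors and apply the maximum principle at $z=1$. This yields

$$
|Q(1)|\le\frac{e^{t(p-1)}}{\prod_i|\cosh t+\omega_i\sinh t|}\le\frac{e^{t(p-1)}}{\prod_i(1+t\operatorname{Re}\omega_i)}\le e^{-t(\tau_0+1-p)+Vt^2/2},
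$$

where we used $0\le\operatorname{Re}\omega_i\le\tau_i$. Take $t=(\tau_0+1-p)/V$. The case $p=\tau_0+1$ is trivial. ∎

The following lemma transfers these estimates to the nonlinear term.

**Lemma 6.** *Let $d=(d_0,\dots,d_{p-1})$, $b>0$, $\kappa\ge1$ and $0<\zeta<1/\kappa$.*

*(i) Suppose that no pole equals one, $p\ge W(\zeta)$, and $b\le v^Td_j\le\kappa b$ for all $j$ and some unit vector $v$. Then*

$$
\|(I-\Pi)d\|\ge b\,\frac{1-\kappa\zeta}{1+\zeta}\sqrt{p-W(\zeta)+\tau_*}.
$$

*(ii) Suppose that all poles lie in the open unit disk, $p\ge\overline W(\zeta)$, and $b\le\|d_j\|\le\kappa b$ for all $j$. Then the same bound holds with $\overline W$ and $\bar\tau_*$.*

*Proof.* Write $h=\Pi d$ and $e=d-h$.

(i) Take $Q$ and $P'$ from Lemma 5, and fix $0\le i\le p-p_0$. Put $c_j=v^Td_{i+j}$ for $0\le j<p_0$, and $c_j=b$ for all other integers $j$. Lemma 1, applied to $z^iQ$, gives

$$
\sum_jQ_jv^Te_{i+j}=\sum_jQ_jc_j\ge\sum_jP'_jc_j-\zeta\kappa b\ge b(1-\kappa\zeta).
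$$

There are $p-p_0+1$ such values of $i$. Young's convolution inequality then shows that

$$
b(1-\kappa\zeta)\sqrt{p-p_0+1}\le\|Q\|_1\|e\|\le(1+\zeta)\|e\|,
$$

and (12) completes the proof of (i).

(ii) Compute all the quantities of this section from $|\lambda_i|$, so that $\mu_i=|\lambda_i|$. Extend $h$ to all $j\ge0$ by the recurrence $\chi$. The extension is square summable. Let $H$ be the generating function of one of its scalar components, and form $\mathcal B$ with $\xi_i=\lambda_i$.

Since $\mathcal B$ is $\chi$ times a summable power series, $\sum_j\mathcal B_jH_{k+j}=0$ for all $k\ge0$. That is, $F=\mathcal B^*H$ lies in $H_{\le-1}$. Also $H=\mathcal BF$ and $\|F\|=\|H\|$. Lemma 3 therefore gives $\|[H]_{\ge p_0}\|\le\beta^2\|H\|$.

Let superscripts $(1)$ and $(2)$ denote the first $p_0$ blocks and the remaining $p-p_0$ blocks of the window. Summing over components and using $\beta^2/\sqrt{1-\beta^4}\le\beta$, we obtain $\|h^{(2)}\|\le\beta\|h^{(1)}\|$. Consequently

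$$
\|e^{(2)}\|\ge b\sqrt{p-p_0}-\beta\big(\kappa b\sqrt{p_0}+\|e^{(1)}\|\big).
$$

By (12), $p-p_0\ge p-\overline W(\zeta)+\bar\tau_*\ge\bar\tau_*$ and $\beta^2p_0\le\zeta^2\bar\tau_*$. Thus

$$
(1+\beta)\|e\|\ge b(1-\kappa\zeta)\sqrt{p-p_0},
$$

and the claim follows because $\beta\le\zeta$. ∎

*Proof of Theorem 2.* The null space condition means that $T_{\rm f}=T_{\rm f}T^+T$. By (6), $Z_{\rm f}=T_{\rm f}T^+(Z_{\rm p}-\Delta_{\rm p})+\Delta_{\rm f}$. Hence

$$
\|Z_{\rm f}\|\le\sigma\|\Pi Z_{\rm p}\|+\sigma\|\Delta_{\rm p}\|+\|\Delta_{\rm f}\|,\qquad (I-\Pi)Z_{\rm p}=(I-\Pi)\Delta_{\rm p}. \tag{15}
$$

The second relation gives $\alpha\|w\|\le\|(I-\Pi)Z_{\rm p}\|$. Substituting this in the first and applying Cauchy–Schwarz proves (7).

For (a), let $Q$ attain (3), and put $d=\Delta_{\rm p}(w)$ and $e=(I-\Pi)d$. By Lemma 1 and $\|Q\|_1\le1$,

$$
\|e\|\ge\Big\|\sum_jQ_je_j\Big\|=\Big\|\varepsilon_pBw+\sum_jQ_j(d_j-Bw)\Big\|\ge(\varepsilon_p\sigma_{\min}(B)-\gamma)\|w\| .
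$$

Parts (b) and (c) are Lemma 6 with $d=\Delta_{\rm p}(w)$. For a sector bounded map with $\gamma<\sigma_{\min}(B)$, take $v=Bw/\|Bw\|$ and $b=\|Bw\|-\gamma\|w\|$ in Definition 2. The upper bound there is $\|Bw\|+\gamma\|w\|$, which is at most $\kappa b$ for the stated $\kappa$. ∎

*Proof of Theorem 3.* Sufficiency in (a) is the bound of Theorem 2(a), whose proof involves only $T$ and $\widetilde\phi$.

Now suppose that $\gamma\ge\varepsilon_p|B|$. By (4), some $h\in\operatorname{Range}T$ has $|h_j-B|\le\gamma$ for all $j$. Choose a constant input with $f(u)=c\ne0$, so that the past states are spaced $|c|$ apart. Let $\widetilde\phi'$ equal $h_j$ within distance $|c|/4$ of $x_{j-p+1}$. Interpolate linearly between these intervals, and extend by constants beyond them.

Then $\widetilde\phi'$ is Lipschitz with values in $[B-\gamma,B+\gamma]$, and $\Delta_{\rm p}(w)=wh$ for $|w|\le|c|/4$. Choosing $\theta$ with $T\theta=-wh$ gives $Z_{\rm p}=0$, and $\alpha=0$.

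For (b), apply (a) with $B=a(\kappa+1)/2$ and $\gamma=a(\kappa-1)/2$. This shows that

$$
p^\star(\kappa)=\min\Big\{p:\ \varepsilon_p>\frac{\kappa-1}{\kappa+1}\Big\}.
$$

The upper bound and (9) follow from the two parts of Theorem 1. The limit follows from these bounds and $V\le\tau\tau_*$.

Finally, suppose that $\kappa\ge2$ and that the largest pole is $\lambda\ge1/2$. We have $\sqrt{2V\eta}\le\tau/2+\tau_*\eta$ and $\tau_*\log(\tau/\tau_*)\le\tau$. The upper bound is therefore $O(\tau+\tau_*\log\kappa)$.

For the lower bound, $(\lambda^j)_j\in\operatorname{Range}T$ by Lemma 1. If $\lambda^{p-1}\ge1/\kappa$, multiplying this vector by $2\kappa/(\kappa+1)$ and using (4) gives $\varepsilon_p\le(\kappa-1)/(\kappa+1)$. Hence

$$
p^\star>\frac{\log\kappa}{\log(1/\lambda)}\ge\frac49\,\tau_*\log\kappa,
$$

because $\log(1/\lambda)=2\operatorname{artanh}(1/\tau_*)$ and $\tau_*\ge3$. Also (9) gives $p^\star\ge\tau/2-\tau_*\log3$. Together these show that $\tau+\tau_*\log\kappa=O(p^\star)$. ∎

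*Proof of Theorem 4.* Fix $x$, $x'$ and $w$. Since $f$ is onto, some input holds the equilibrium state at $x$ over the past window and at $x'$ over the future window. With $\theta=0$, a finite $G_p$ must satisfy

$$
\sqrt{p_f}\,\|\phi(x'+w)-\phi(x')\|\le G_p\sqrt p\,\|\widetilde\phi(x+w)-\widetilde\phi(x)\| .
$$

This proves the lower bound.

For the upper bound, let $\mathcal C=[B_0\ \ AB_0\ \cdots\ A^{r-1}B_0]$. The blocks of $T\theta$ are $\widetilde CA^j\mathcal C\theta$, and those of $T_{\rm f}\theta$ are $CA^{p+j}\mathcal C\theta$. Once $p$ is at least the order of $g$, observability gives

$$
\|T_{\rm f}\theta\|\le c\,\|A^p\|\,\|T\theta\|
$$

with $c$ independent of $p$. Thus the null space condition holds, and $\sigma$ decays exponentially in $p$. The poles are eigenvalues of $A$, so they lie in the open unit disk.

Assume that $\Lambda<\infty$. Fix $w$, and put $b=\inf_x\|\widetilde\phi(x+w)-\widetilde\phi(x)\|$. By (10), every block of $\Delta_{\rm p}(w)$ and of $\Delta_{\rm f}(w)$ has norm at most $\Lambda b$. If $b=0$, then (15) gives $\|Z_{\rm f}\|\le\sigma\|Z_{\rm p}\|$.

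If $b>0$, then $\Lambda\ge1$, and we apply Lemma 6(ii) with $\kappa=\Lambda$ and $\zeta=1/p$. Since $\overline W(1/p)=O(\log p)$, this is permitted for all large $p$, independently of $w$. It gives

$$
\|Z_{\rm p}\|\ge b\,c_p,\qquad c_p=\sqrt p\,\big(1-O(p^{-1}\log p)\big),
$$

where $c_p$ does not depend on $w$ or on the input. In both cases, (15) yields

$$
\|Z_{\rm f}\|\le\Big(\sigma+\frac{\Lambda(\sigma\sqrt p+\sqrt{p_f})}{c_p}\Big)\|Z_{\rm p}\| .
$$

Combined with the lower bound and the exponential decay of $\sigma$, this proves (11). ∎

## VI. Conclusion

Global prediction bounds for the IREM do not require a nearly linear equilibrium map. Under the null space condition and with no pole at one, every Lipschitz map whose measured part lies in a sector with $\gamma<\sigma_{\min}(B)$ admits such a bound for all inputs, once the window reaches an explicit length. For stable observable dynamics and surjective $f$, the single constant $\Lambda$ decides whether a finite gain exists and gives its asymptotic value.

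The window has been shown to be asymptotically shortest only for one measured output, a scalar equilibrium state and poles in $[0,1)$. For other poles it is sufficient, and we do not claim that it is optimal. In the scalar case, the linear program (3) gives the exact threshold for any poles other than one.
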